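\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}

\title{Counting completions gives the mean-field delay\\ of MDS-coded batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long does a batch of $n$ jobs take if it is coded into $n+m$ jobs,
these are sent to random servers, and the last $m\geq1$ of them are
removed once $n$ have been served? For a stationary system of
first-come-first-served queues with Poisson arrivals and independent
unit-rate exponential service times, and under a mean-field independence
assumption, Duffy and Shneer answered this question with a differential
equation, and deduced that the tail of the delay is $O(e^{-(m+1)t})$.

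We give a simpler proof of their theorem under the same hypotheses. The
jobs that complete service at least $t$ time units after their arrival
are counted once by server and once by batch. The resulting identity is
exact for a finite number of servers and needs no independence between
queues. When the queues are independent, it is the differential equation.
\end{abstract}

\section{Introduction}

A dispatcher that cannot observe its servers can still reduce delay by
sending out redundant work. Under {\bf replication-d}, analysed by Gardner
et al.\ \cite{Gardner2017}, a job is copied to $d$ random queues and leaves
when one copy has been served. Duffy and Shneer \cite{DuffyShneer} studied
the use of {\bf MDS} (Maximum Distance Separable) codes, in which a batch of
$n$ jobs is turned into $n+m$ coded jobs, any $n$ of which suffice to
complete it. For exponential servers in stationarity, with redundant jobs
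removed and queues assumed independent, they determined the distribution
of the batch completion time. Their theorem shows that $n+d$ coded jobs
achieve a lighter tail than $nd$ copies.

The proof in \cite{DuffyShneer} follows \cite[Section 5]{Gardner2017}. It
conditions on the time of the previous arrival to a queue and separates
cases according to what that arrival found. This gives an integral equation
in two unknown distributions, which is differentiated, combined with a
second relation to form an exact derivative, and integrated again. As is
noted in \cite{DuffyShneer}, one can also obtain a differential equation by
specialising the general theory of workload-dependent policies in
\cite[Theorem 5.2]{Hellemans2019}. Stolyar \cite{Stolyar2021} has since
characterised the mean-field fixed points for general service times by a
functional differential equation.

Here we show that the equation can be read off from a count. Let $W$ be the
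stationary workload of a server, and let $N_t$ be the number of coded jobs
in a batch that would stay for longer than $t$ if they were not removed.
Call a job \emph{old} once it has been in the system for time $t$. A server
spends a fraction $\P(W>t)$ of its time on old jobs, and while doing so it
completes them at rate $1$. On the other hand, the $m$ slowest jobs of a
batch are removed, so $(N_t-m)^+$ of its jobs are old when they complete.
If batches arrive at rate $\lambda/n$ per server, then
\begin{equation}\label{eq:count}
\P(W>t)=\frac{\lambda}{n}\,\E(N_t-m)^+ ,\qquad t\geq0.
\end{equation}
For independent queues $N_t$ is binomial, and \eqref{eq:count} becomes the
equation of \cite{DuffyShneer}. No conditioning on an earlier arrival is
needed, and there is no integral equation to reduce.

The ingredients of this count are classical. That the workload of a
first-come-first-served queue is distributed as the age of the job in
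service was shown for the G/G/1 queue by Sengupta \cite{Sengupta1989}, and
pathwise by Sakasegawa and Wolff \cite{Sakasegawa1990}. Equating a count
over time with a count over arrivals is the idea behind Little's law
\cite{Little1961}. At $t=0$, \eqref{eq:count} reads $\P(W>0)=\lambda$, which
is the work conservation property used in \cite{ShneerStolyar}. The binomial
expectation that arises from \eqref{eq:count} also appears, written as a
sum, in the workload equation of a different policy, which sends a batch to
the least loaded of several sampled servers
\cite[equation (5)]{Hellemans2020}. We are not aware of an earlier use of
\eqref{eq:count} to analyse replication or coding.

Section \ref{sec:model} describes the model. Section \ref{sec:removal} states
the theorem and gives the proof in full, including that of
\eqref{eq:count}.

\section{The model in detail}\label{sec:model}

Fix integers $n,m\geq1$ and a load $0<\lambda<1$. There are $k\geq n+m$
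servers, each with an unbounded first-come-first-served queue. Batches
arrive as a Poisson process of rate $\lambda k/n$, and each places one
coded job at each of $n+m$ distinct servers chosen uniformly at random. All
service requirements are independent and exponential with rate $1$. When
$n$ jobs of a batch have been served, its other $m$ jobs are removed,
whether they are waiting or in service. As in \cite{DuffyShneer}, we
consider the system in its steady state, which is symmetric in the servers
(see \cite{ShneerStolyar,Stolyar2021} for stability).

The \emph{workload} of a server is the time until all the jobs now present
there have left, by service or by removal. Later arrivals do not affect
these departures, since every queue is served in order of arrival. We write
$W$ for the stationary workload of a server. A virtual job that joins one
queue and is never removed stays for time
\[
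V=W+S,
\]
where $S$ is exponential with rate $1$ and independent of $W$. This is
called the virtual job's waiting time in \cite{DuffyShneer}.

Because arrivals are Poisson, a batch finds the system in its stationary
distribution \cite{Wolff1982}. Let $W_1,\dots,W_{n+m}$ be the workloads it
finds at its servers, and $S_1,\dots,S_{n+m}$ its service requirements.
Unless it is removed first, its $i$th job completes after time
$T_i=W_i+S_i$. Each $T_i$ is distributed as $V$, and ties have probability
zero. The batch completion time $C^{n,m}$ is the $n$th smallest of the
$T_i$, so that
\begin{equation}\label{eq:N}
\{C^{n,m}>t\}=\{N_t>m\},\qquad\text{where } N_t=\#\{i:T_i>t\}.
\end{equation}

\section{MDS completion times with removal of redundant jobs}
\label{sec:removal}

The mean-field hypothesis of \cite{Gardner2017,DuffyShneer} is that, for $k$
large, the following holds.

\begin{assumption}\label{ass:1}
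The times $T_1,\dots,T_{n+m}$ at any $n+m$ distinct queues are independent.
\end{assumption}

Our aim is to prove \cite[Theorem 2]{DuffyShneer}. From the earlier
derivations we keep the elementary formula for the density of $W+S$, which
is reproved in \eqref{eq:density} below.

\begin{theorem}[Duffy and Shneer]\label{thm:main}
Consider the stationary system of Section \ref{sec:model} under Assumption
\ref{ass:1}, and put $G(t)=\P(V>t)$ and $\alpha=\lambda(n+m)/n$. For
$t\geq0$,
\begin{equation}\label{eq:ode}
G'(t)=-G(t)+\alpha(n+m-1)\binom{n+m-2}{n-1}
\sum_{i=0}^{n-1}\binom{n-1}{i}\frac{(-1)^i\,G(t)^{m+i+1}}{(m+i)(m+i+1)}
\end{equation}
and
\begin{equation}\label{eq:batch}
\P(C^{n,m}>t)=(n+m)\binom{n+m-1}{n-1}
\sum_{i=0}^{n-1}\binom{n-1}{i}\frac{(-1)^i\,G(t)^{m+i+1}}{m+i+1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tails}
\limsup_{t\to\infty}e^{t}\,\P(V>t)<\infty
\qquad\text{and}\qquad
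\limsup_{t\to\infty}e^{(m+1)t}\,\P(C^{n,m}>t)<\infty .
\end{equation}
\end{theorem}

The condition $m\geq1$ is implicit in the original statement, as
\eqref{eq:ode} is undefined for $m=0$. No relation between $m$ and $n$ is
required.

The comparison with replication-d follows at once. With probability
$e^{-dt}$, all $d$ copies of a given job require more than $t$ units of
service, so a replicated batch takes longer than $t$ with at least that
probability. By \eqref{eq:tails}, the MDS tail is of smaller order whenever
$m\geq d$.

Assumption \ref{ass:1} idealises a property of the limit $k\to\infty$, and
the proof applies equally to that limit. Shneer and Stolyar
\cite[Corollary 2 and Section 2]{ShneerStolyar} showed that, in this model
with $\lambda<1$, the stationary workloads of any fixed number of servers
converge jointly in distribution to finite i.i.d.\ random variables. The
limiting $T_i=W_i+S_i$ are then independent with continuous distributions,
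so $C^{n,m}$ and each $N_t$ converge in distribution too. Identity
\eqref{eq:count} holds for every $k$, so it passes to the limit at the
continuity points of the limiting law of $W$, and hence at all $t\geq0$ by
right-continuity. The proof makes no further use of the queueing dynamics,
so \eqref{eq:ode}--\eqref{eq:tails} hold for the limiting distributions
without Assumption \ref{ass:1}. The result of \cite{ShneerStolyar} is used
only for this remark.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
\emph{The count.} We first prove \eqref{eq:count}, without using Assumption
\ref{ass:1}. Fix $t\geq0$, and call a job old if it arrived at least $t$
time units ago. We compute in two ways the mean number of old jobs that
complete service per unit of time.

A server is working on an old job at time $s$ exactly when it still holds a
job that had arrived by time $s-t$, that is, when its workload at time
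$s-t$ exceeded $t$. This event has probability $\P(W>t)$, and it is
determined by the arrivals and departures up to time $s$. Whatever that
history is, a busy server completes its job at rate $1$, because service is
memoryless. Summing over the servers gives the rate $k\,\P(W>t)$.

In a batch, the jobs that are removed are those with the $m$ largest $T_i$.
Hence, almost surely, exactly $(N_t-m)^+$ of its jobs complete service when
old. Summing over batches gives the rate $(\lambda k/n)\,\E(N_t-m)^+$.
(Crediting a completion to the arrival time of its batch does not change
the rate. By stationarity, the mean number of old completions in $[j,j+1)$
from batches arriving in $[i,i+1)$ depends only on $j-i$, so its sums over
$i\in\mathbb Z$ and over $j\in\mathbb Z$ agree.) Equating the two rates
gives \eqref{eq:count}.

\smallskip
\emph{The equation.} The density of $V=W+S$ at $t$ is
\begin{equation}\label{eq:density}
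\E\bigl[e^{-(t-W)}\mathbf 1\{W\leq t\}\bigr]=\P(W\leq t<V)=G(t)-\P(W>t).
\end{equation}
Under Assumption \ref{ass:1}, $N_t$ is binomial with parameters $n+m$ and
$G(t)$. By \eqref{eq:count} the density is then a polynomial in $G(t)$, so
it is continuous, and
\begin{equation}\label{eq:short}
G'(t)=-G(t)+\frac{\lambda}{n}\,\E(N_t-m)^+,
\qquad N_t\sim\mathrm{Bin}(n+m,G(t)).
\end{equation}

Formulae \eqref{eq:ode} and \eqref{eq:batch} are \eqref{eq:short} and
\eqref{eq:N} written in powers of $u=G(t)$. To see this, let
$B_r\sim\mathrm{Bin}(r,u)$. Differentiating in the success probability of
each trial in turn gives
$\frac{d}{du}\E f(B_r)=r\,\E[f(B_{r-1}+1)-f(B_{r-1})]$. The first difference
of $\mathbf 1\{j>m\}$ is $\mathbf 1\{j=m\}$, and the second difference of
$(j-m)^+$ is $\mathbf 1\{j=m-1\}$, so
\begin{align*}
\frac{d}{du}\,\P(B_{n+m}>m)
 &=(n+m)\binom{n+m-1}{n-1}u^{m}(1-u)^{n-1},\\
\frac{d^2}{du^2}\,\E(B_{n+m}-m)^+
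 &=(n+m)(n+m-1)\binom{n+m-2}{n-1}u^{m-1}(1-u)^{n-1}.
\end{align*}
Both polynomials being differentiated are divisible by $u^{m+1}$, and so by
$u^2$. Expanding $(1-u)^{n-1}$ and integrating from $0$ therefore gives
\eqref{eq:batch} and \eqref{eq:ode}.

\smallskip
\emph{The tails.} Put $b=\binom{n+m}{m+1}$. A union bound over sets of $m+1$
jobs gives
\begin{equation}\label{eq:union}
\P(C^{n,m}>t)=\P(N_t>m)\leq b\,G(t)^{m+1}.
\end{equation}
Since $(N_t-m)^+\leq n\,\mathbf 1\{N_t>m\}$ and $m\geq1$, it follows that
$(\lambda/n)\,\E(N_t-m)^+\leq b\,G(t)^2$. Dividing \eqref{eq:short} by
$G(t)\geq e^{-t}>0$, we obtain
\[
(\log G)'(t)\leq-1+b\,G(t).
\]
The right-hand side tends to $-1$, so $G$ decays exponentially and is
integrable. Integrating the same inequality from $G(0)=1$ gives
\[
e^tG(t)\leq\exp\Bigl(b\int_0^\infty G(s)\,ds\Bigr)<\infty .
\]
This is the first bound in \eqref{eq:tails}, and the second follows from
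\eqref{eq:union}. \qed

\end{document}
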